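\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\D}{\mathbf{D}}
\newcommand{\Hth}{\tilde{\mathcal{H}}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\train}{train}
\DeclareMathOperator{\test}{test}

\title{Repeated Optimal Stopping by a Single Union Bound:\\
A Short Proof of the Baseline and Regret Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In repeated optimal stopping, a learner plays $T$ independent rounds of a stopping problem whose distribution it does not know. Harada, Kawase, and Sumita analyzed a rule that, under full feedback, switches between a baseline and an empirically optimal threshold algorithm. They proved that it matches the baseline in each round with high probability and has regret $O(B\sqrt{\kappa T\log T})$, where $B$ bounds the profit and $\kappa$ bounds the number of thresholds. Their proof uses Rademacher complexity, Massart's lemma, and a uniform law of large numbers. We give a short proof whose only outside tool is Hoeffding's inequality. First, we round the thresholds to a grid of quantiles, which gives a finite list of functions that bound all threshold algorithms closely from above. Second, we derive both guarantees from one union bound. The proof covers the original algorithm, with its original parameters, in the full generality of the original theorem.
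\end{abstract}

\section{Introduction}

A decision maker who meets the same stopping problem every day can learn from experience. Consider a carrier with one free truck each morning, which receives shipping requests one at a time and must answer each on the spot. Its records should eventually reveal a nearly optimal acceptance rule. In the meantime, it does not want to do worse on any day than the rule it already trusts.

The first goal is measured by regret, and the second by a per-round comparison with a baseline. Harada, Kawase, and Sumita~\cite{HKS25} showed that the two conflict under semi-bandit feedback, and also when the comparison must hold almost surely. Their main theorem~\cite[Theorem~15]{HKS25} reconciles them under full feedback, with a comparison that holds with high probability.

We give a simpler proof of that theorem. The main difficulty is that the learned algorithm is selected from an infinite class by the same samples that measure its quality. The original proof counts the behaviors of the class \emph{on the samples}. That list of behaviors is random, so a union bound does not apply to it directly, and Rademacher complexity is used to bridge the gap. We instead build a finite list from the \emph{true distribution}. The learner cannot compute this list, but it is needed only in the analysis. Since it is fixed before any sample is drawn, an ordinary union bound suffices.

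\subsection{Settings}

We use the model of~\cite{HKS25}. Write $[n]=\{1,\dots,n\}$. An instance consists of a known profit function $p\colon[0,1]^n\times[n+1]\to[0,B]$ and an unknown tuple $\D=(D_1,\dots,D_n;\Pi)$.\footnote{For a cost $p$ to be minimized, apply everything below to $B-p$. All functions and selection rules are assumed measurable.} Each $D_j$ is a distribution on $[0,1]$, possibly with atoms, and $\Pi$ is a distribution on permutations of $[n]$ with support size $|\Pi|$. We set
\[
\kappa:=\min(n|\Pi|,\ e\cdot n!)\ge 1 .
\]
An \emph{input} $(\mathbf X,\pi)$ is generated by drawing $Y_j\sim D_j$ for $j\in[n]$ and $\pi\sim\Pi$, all independently, and putting $X_i=Y_{\pi(i)}$. At step $i$, an online algorithm sees $X_i$ and $\pi(i)$, and either continues or stops with profit $p(\mathbf X,i)$. If it never stops, it earns $p(\mathbf X,n+1)$.

The repeated problem has $T$ rounds with independent inputs. The learner picks an online algorithm before each round and sees the whole input afterwards (\emph{full feedback}).

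\subsection{Baseline Guarantee and Regret}

We identify an online algorithm $h$ with the function that maps an input to its profit, averaged over any internal randomness. Let $h(\D)$ be its expected profit, and let $\Opt:=\sup_h h(\D)$, where $h$ ranges over all online algorithms.

If the learner plays $h_t^*$ in round $t$, then $h_t^*(\D)$ is a random variable determined by the earlier inputs. We define
\[
\mathrm{Regret}:=\sum_{t=1}^T\mathbb E\bigl[\Opt-h_t^*(\D)\bigr].
\]
A \emph{baseline} is a sequence $(g_t)_{t\in[T]}$ of possibly randomized online algorithms, where $g_t$ depends in an arbitrary way on the first $t-1$ inputs. The \emph{baseline guarantee} in round $t$ is the inequality $h_t^*(\D)\ge g_{\zeta(t)}(\D)$, where $\zeta(t):=\lfloor(t+1)/2\rfloor$.

\subsection{Related Work}

Typical baselines come from optimal stopping with samples, such as the single-sample prophet inequality of Rubinstein et al.~\cite{RWW20}. Guo et al.~\cite{GHTZ21} and Jin et al.~\cite{JKMS24} bounded the number of samples needed to approach the best online algorithm for the prophet inequality. Under semi-bandit feedback, Wang~\cite{Wang26} recently obtained regret $\tilde O(\sqrt T)$ for that problem, and Harada et al.~\cite{HKS26} obtained $\tilde O(\sqrt{nT})$ for several others, including the full-information secretary problem. These works analyze different learners and do not protect an arbitrary baseline in each round.

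The rule analyzed here is that of~\cite{HKS25}. We also take from that paper the bound $\kappa$ on the number of thresholds and, in condensed form, the analysis of the hold-out test. Testing a learned policy on held-out data before deployment appears earlier in safe reinforcement learning; see Thomas et al.~\cite{TTG15}.

Bounding an infinite class by finitely many fixed functions is the classical \emph{bracketing} method of Blum~\cite{Blum55} and DeHardt~\cite{DeHardt71}, and quantile grids are the standard way to bracket half-lines~\cite[Section~19.2]{vdV98}. Belomestny~\cite{Bel11} studied empirically optimal stopping rules under entropy assumptions on the stopping regions. Closest in technique, Cohen et al.~\cite{CHKMM19} squeeze the value of a threshold policy for a screening problem between the values of two policies from a finite net, and then take a union bound.

In our setting the profit need not be monotone in the thresholds, so neighboring policies do not serve as brackets. We instead award the maximum profit $B$ whenever rounding leaves a decision in doubt. Our contribution is the observation that this crude one-sided bracket is enough for the whole theorem.

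\subsection{Our Results}

We reprove the following theorem of~\cite{HKS25}, for which we know of no earlier proof besides the original.

\begin{theorem}[informal statement of Theorem~\ref{thm:main}]
Suppose that some (essentially) threshold algorithm is optimal. Given any baseline, the learner can (i)~follow the baseline in all rounds $t\le\sqrt{\kappa T}$, (ii)~meet the baseline guarantee in each later round $t$ with probability at least $1-2/t^{\kappa}$, and (iii)~incur regret $O(B\sqrt{\kappa T\log T})$.
\end{theorem}

Table~\ref{tab:compare} compares the two proofs. Ours is given in full in Appendix~\ref{app:proofs} and invokes no result of~\cite{HKS25}. It also yields a smaller failure probability, because the test margin chosen in~\cite{HKS25} has room to spare.

\begin{table}[ht]
\centering\small
\caption{The two proofs. Numbers in the middle column refer to~\cite{HKS25}.}
\label{tab:compare}
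\begin{tabular}{@{}p{0.2\textwidth}p{0.45\textwidth}p{0.27\textwidth}@{}}
\toprule
 & Original proof & This proof\\
\midrule
Imported results & Hoeffding's inequality; Massart's lemma; the Rademacher uniform bound (Theorem~11), which rests on symmetrization and bounded differences & Hoeffding's inequality\\
\addlinespace
Size of the class & Count of profit patterns on the samples & Count of grid cells\\
\addlinespace
Learned algorithm & Rademacher estimate, then two-sided uniform convergence (Lemmas~10 and~14) & One line, \eqref{eq:erm}\\
\addlinespace
Switching rule & Decomposition into conditional expectations (Theorem~13) & Two cases, one line each\\
\addlinespace
Failure probability & $2t^{-\kappa}$ & $(2t)^{-143\kappa}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

It is convenient to generate the values from uniform variables. The quantile function $Q_j(z):=\inf\{y:\Pr[Y_j\le y]\ge z\}$ is nondecreasing on $(0,1)$, and $Q_j(U_j)\sim D_j$ when $U_j$ is uniform on $(0,1)$. We may therefore assume that the input of each round $s$ is produced, via $Y_j=Q_j(U_j)$, from an independent copy $\omega_s$ of
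\[
\omega=(U_1,\dots,U_n,\pi)\in\Omega:=(0,1)^n\times\operatorname{supp}\Pi,
\]
whose coordinates are independent. Every online algorithm is then a function $\Omega\to[0,B]$. We extend the notation $f(\D):=\mathbb E[f(\omega)]$ to all bounded functions $f$ on $\Omega$.

\subsection{Threshold Algorithm}

A \emph{prefix} is a nonempty sequence of distinct elements of $[n]$, such as $\pi_{\le i}=(\pi(1),\dots,\pi(i))$. A \emph{threshold algorithm} assigns to each prefix $v$ an acceptance set $A_v$ of the form $\{x:x\ge\theta_v\}$ or $\{x:x>\theta_v\}$, where $\theta_v\in[0,1]\cup\{\infty\}$.\footnote{Thus ties may be resolved either way, separately for each prefix, as in the proofs of~\cite[Appendices~C and~H.2]{HKS25}. If ties could be resolved by looking at earlier values, the theorem would be false; see Appendix~\ref{app:ties}.} It stops at the first step $i$ with $X_i\in A_{\pi_{\le i}}$. An \emph{essentially threshold algorithm} stops at the first step $i$ at which, in addition, $X_i\ge X_{i'}$ for all $i'<i$. Throughout, $\Hth$ denotes either one of these two classes.

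Only the set $V$ of prefixes of permutations in $\operatorname{supp}\Pi$ matters. Since $|V|\le n|\Pi|$ and $|V|\le\sum_{i=1}^n n!/(n-i)!\le e\cdot n!$, we have $|V|\le\kappa$.

\subsection{Concentration Bound}

The following is the only result that we import.

\begin{theorem}[Hoeffding {\cite[Theorem~2]{Hoe63}}]\label{thm:hoeffding}
If $\bar Z$ is the average of $k$ independent random variables with values in $[-B,B]$, then for every $\eps>0$,
\[
\Pr\bigl[\,|\bar Z-\mathbb E\bar Z|\ge2\eps\,\bigr]\le2\exp(-2k\eps^2/B^2).
\]
\end{theorem}

\section{General Result}\label{sec:general}

We first recall the algorithm of~\cite{HKS25}, and then state our one lemma and the theorem.

\subsection{Switching rule}

Fix a parameter $t_0\ge1$. In rounds $t\le t_0$, the learner plays $h_t^*=g_t$. In a round $t>t_0$ with $t\ge3$, write $\zeta=\zeta(t)$ and define
\begin{equation}\label{eq:eps}
\eps:=6B\sqrt{\frac{2\kappa\ln(4\zeta)}{\zeta-1}}.
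\end{equation}
The past rounds are divided into two blocks, with averages
\[
\train(f):=\frac1{\zeta-1}\sum_{s=1}^{\zeta-1}f(\omega_s),
\qquad
\test(f):=\frac1{t-\zeta}\sum_{s=\zeta}^{t-1}f(\omega_s).
\]
When $f$ is an online algorithm, both averages depend only on the observed inputs. Let $h_\zeta$ be any maximizer of $\train(\cdot)$ over $\Hth$; one exists because $\train(\cdot)$ takes finitely many values on $\Hth$. The learner plays
\[
h_t^*:=
\begin{cases}
h_\zeta&\text{if }\test(h_\zeta-g_\zeta)\ge2\eps,\\
g_\zeta&\text{otherwise.}
\end{cases}
\]
If $t=2>t_0$, then $\zeta=1$ and the margin \eqref{eq:eps} is infinite, so $h_2^*=g_1$.

In the notation of~\cite{HKS25}, $\eps$ is $\eps_1(\zeta(t))$ and the switching condition is the event $\mathcal C_t$. Their remaining parameter $\delta_1$ does not affect the algorithm.

\subsection{Regret bound}

Two algorithms whose thresholds lie in the same cells of a quantile grid act alike, unless some $U_j$ falls in one of those cells. This gives the following lemma, proved in Appendix~\ref{app:lemma}.

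\begin{lemma}\label{lem:bracket}
For every integer $m\ge1$, there is a set $\mathcal F$ of at most $(m+1)^\kappa$ functions $\Omega\to[0,B]$, not depending on the samples, with the following property. For each $h\in\Hth$, some $f\in\mathcal F$ satisfies
\[
h\le f\ \text{ on }\Omega
\qquad\text{and}\qquad
f(\D)\le h(\D)+B\sqrt{\kappa/m}.
\]
\end{lemma}

With this lemma, each round involves only finitely many comparisons. On the training block, we compare each $f\in\mathcal F$ with an optimal algorithm. On the test block, we compare $h_\zeta$ with $g_\zeta$. When all these comparisons are accurate, both guarantees hold.

\begin{theorem}\label{thm:main}
Suppose that $h^\circ(\D)=\Opt$ for some $h^\circ\in\Hth$. For every baseline $(g_t)_{t\in[T]}$, every $t_0\ge1$, and every choice of the maximizers $h_\zeta$, the switching rule satisfies the following.
\begin{itemize}
\item In each round $t>t_0$, we have $h_t^*(\D)\ge g_{\zeta(t)}(\D)$ with probability at least $1-(2t)^{-143\kappa}$.
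\item $\mathrm{Regret}\le2Bt_0+240B\sqrt{\kappa T\ln(4T)}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The failure probability is at most $2/t^\kappa$. Since $\kappa\le e\min(n|\Pi|,n!)$, the regret is $O\bigl(Bt_0+B\sqrt{\min(n|\Pi|,n!)\,T\log T}\bigr)$. These are the two conclusions of~\cite[Theorem~15]{HKS25}, which also assumes the existence of $h^\circ$.

\begin{thebibliography}{99}

\bibitem{Bel11}
D.~Belomestny.
On the rates of convergence of simulation-based optimization algorithms for optimal stopping problems.
\emph{Annals of Applied Probability}, 21(1):215--239, 2011.

\bibitem{Blum55}
J.~R. Blum.
On the convergence of empiric distribution functions.
\emph{Annals of Mathematical Statistics}, 26(3):527--529, 1955.

\bibitem{CHKMM19}
A.~Cohen, A.~Hassidim, H.~Kaplan, Y.~Mansour, and S.~Moran.
Learning to screen.
In \emph{NeurIPS}, 2019. arXiv:1902.04741.

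\bibitem{DeHardt71}
J.~DeHardt.
Generalizations of the Glivenko--Cantelli theorem.
\emph{Annals of Mathematical Statistics}, 42(6):2050--2055, 1971.

\bibitem{GHTZ21}
C.~Guo, Z.~Huang, Z.~G. Tang, and X.~Zhang.
Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem.
In \emph{COLT}, pages 2248--2288, 2021.

\bibitem{HKS25}
T.~Harada, Y.~Kawase, and H.~Sumita.
Online algorithms for repeated optimal stopping: Balancing baseline guarantees and regret.
arXiv:2511.04484, 2025.

\bibitem{HKS26}
T.~Harada, Y.~Kawase, and H.~Sumita.
Beyond monotonicity: Stochastic online optimization under semi-bandit feedback.
arXiv:2611.02739, 2026.

\bibitem{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{JKMS24}
B.~Jin, T.~Kesselheim, W.~Ma, and S.~Singla.
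Sample complexity of posted pricing for a single item.
In \emph{NeurIPS}, pages 82296--82317, 2024.

\bibitem{RWW20}
A.~Rubinstein, J.~Z. Wang, and S.~M. Weinberg.
Optimal single-choice prophet inequalities from samples.
In \emph{ITCS}, pages 60:1--60:10, 2020.

\bibitem{TTG15}
P.~S. Thomas, G.~Theocharous, and M.~Ghavamzadeh.
High confidence policy improvement.
In \emph{ICML}, 2015.

\bibitem{vdV98}
A.~W. van der Vaart.
\emph{Asymptotic Statistics}.
Cambridge University Press, 1998.

\bibitem{Wang26}
K.~Wang.
Optimal no-regret learning for repeated prophet inequality.
arXiv:2609.23265, 2026.

\end{thebibliography}

\appendix

\section{Omitted Proofs from Section~\ref{sec:general}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:bracket}}\label{app:lemma}

For a prefix $v$ with last entry $j$, write $U_v:=U_j$ and $Q_v:=Q_j$, so that $X_i=Q_v(U_v)$ when $v=\pi_{\le i}$. Let $h\in\Hth$ have acceptance sets $A_v$. Since $Q_v$ is nondecreasing and $A_v$ is closed upward, there is $a_v\in[0,1]$ such that $Q_v(z)\in A_v$ for $z>a_v$ and $Q_v(z)\notin A_v$ for $z<a_v$. Call
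\[
c:=(\lfloor ma_v\rfloor)_{v\in V}\in\{0,\dots,m\}^V
\]
the \emph{label} of $h$. There are at most $(m+1)^\kappa$ labels.

Let $E_c\subseteq\Omega$ be the event that $\lfloor mU_v\rfloor=c_v$ for some $v\in V$. Each $v$ contributes probability at most $1/m$, so $\Pr[E_c]\le\min(1,\kappa/m)\le\sqrt{\kappa/m}$. Outside $E_c$, we have for every $v\in V$
\[
Q_v(U_v)\in A_v\iff\lfloor mU_v\rfloor>c_v .
\]
The right-hand side depends on $h$ only through $c$, and the extra stopping condition of an essentially threshold algorithm does not depend on $h$ at all. Hence, outside $E_c$, all algorithms with label $c$ stop at the same step and earn the same profit.

For each label $c$ that occurs, let $f_c$ equal this common profit outside $E_c$ and equal $B$ on $E_c$. Every $h$ with label $c$ satisfies $h\le f_c\le h+B\mathbf 1_{E_c}$, so the functions $f_c$ form the required set $\mathcal F$. \qed

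\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $t=2>t_0$, the baseline guarantee holds with equality. Fix a round $t>\max(t_0,2)$, and write $h=h_\zeta$, $g=g_\zeta$, and $m=\zeta-1\ge1$. Since $t/2\le\zeta\le(t+1)/2$, both blocks contain at least $m$ rounds. Take $\mathcal F$ from Lemma~\ref{lem:bracket}, so that $|\mathcal F|\le\zeta^\kappa$.

\paragraph{The union bound.}
Consider the estimates
\[
\train(f-h^\circ)\ \text{ of }\ f(\D)-\Opt\quad(f\in\mathcal F),
\qquad
\test(h-g)\ \text{ of }\ h(\D)-g(\D).
\]
Each is an average of at least $m$ independent variables in $[-B,B]$ with the stated mean. For the last estimate, this holds conditionally on the training block, which determines $h$ and $g$. By Theorem~\ref{thm:hoeffding} and \eqref{eq:eps}, each estimate errs by $2\eps$ or more with probability at most $2\exp(-2m\eps^2/B^2)=2(4\zeta)^{-144\kappa}$. So all errors are less than $2\eps$, except with probability at most
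\[
2(\zeta^\kappa+1)(4\zeta)^{-144\kappa}\le(4\zeta)^{-143\kappa}\le(2t)^{-143\kappa}.
\]

\paragraph{One round.}
Suppose that all errors are less than $2\eps$, and let $f\in\mathcal F$ be the function that Lemma~\ref{lem:bracket} gives for $h$. We use, in order, the choice of $h$, the bound $h\le f$, the accuracy of the estimate for $f$, and $B\sqrt{\kappa/m}\le\eps$:
\begin{equation}\label{eq:erm}
0\le\train(h-h^\circ)\le\train(f-h^\circ)\le f(\D)-\Opt+2\eps\le h(\D)-\Opt+3\eps .
\end{equation}
There are two cases.
\begin{itemize}
\item If $\test(h-g)\ge2\eps$, the learner plays $h$, and $h(\D)\ge g(\D)$.
\item If $\test(h-g)<2\eps$, the learner plays $g$, and $g(\D)\ge h(\D)-4\eps$.
\end{itemize}
In both cases $h_t^*(\D)\ge g(\D)$, which proves the first assertion. In both cases \eqref{eq:erm} also gives $h_t^*(\D)\ge\Opt-7\eps$.

\paragraph{All rounds.}
For $t\ge3$ we have $m=\lfloor(t-1)/2\rfloor\ge t/4$, so $\eps\le17B\sqrt{\kappa\ln(4T)/t}$. The regret of any round is at most $B$, and therefore
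\[
\mathbb E\bigl[\Opt-h_t^*(\D)\bigr]\le7\eps+B(2t)^{-143\kappa}\le120B\sqrt{\kappa\ln(4T)/t}.
\]
The rounds $t\le\max(t_0,2)$ contribute at most $2Bt_0$ in total. Summing over the other rounds with $\sum_{t=1}^Tt^{-1/2}\le2\sqrt T$ proves the second assertion. \qed

\section{Linear Regret from History-Dependent Tie-Breaking}\label{app:ties}

This example is not part of the proof. It shows that the tie-breaking convention in the definition of $\Hth$ cannot be dropped.

Let $n=3$ with a fixed order, let $p(\mathbf X,i)=X_i$ for $i\le3$, and let $p(\mathbf X,4)=0$. Take $X_1$ uniform on $[0,1/4]$, $X_2=1/2$, and $X_3\sim\mathrm{Ber}(3/4)$. Waiting for $X_3$ is optimal, so $\Opt=3/4$. Let the baseline always stop at step $2$.

Consider the thresholds $(\infty,1/2,0)$, and resolve the tie at step $2$ by continuing exactly when $X_1$ equals the first value of a training input whose third value was $1$. The first values are almost surely distinct, so this algorithm collects the maximum of every training input and is empirically optimal. On a fresh input, it almost surely stops at step $2$. Both candidates of the switching rule then have expected profit $1/2$, and the regret is $T/4$.

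\end{document}
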